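# A Cube-Root Law Between Statistical Accuracy and Iteration Count

Claude

*Autonomous unpublished manuscript*

*Key words*: high-dimensional statistics, first-order methods, oracle complexity, minimax risk, Lasso, nuclear norm

## 1. Introduction

High-dimensional estimators are computed iteratively, and each gradient evaluation is a pass over the data. Chen (manuscript) asks how much statistical accuracy a given number of iterations buys. The answer sought there is continuous in the iteration count, explicit in the dimension, and free of hard-to-verify conditions on the design. That work gives upper bounds for one algorithm, with an optimization term of order $1/k$ after $k$ gradient steps.

We determine the best possible answer, up to logarithmic factors, for regression with an $\ell_1$ or nuclear norm constraint and an arbitrary design. If the problem has $D$ effective degrees of freedom, the normalized minimax risk after $k$ gradient evaluations is

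$$\frac1D+\frac1{k^3}.$$

Thus $D^{1/3}$ evaluations are necessary and sufficient for full statistical accuracy. For a standardized Lasso with bounded $\ell_1$ norm and constant noise level, this is $n^{1/6}$ passes over the data. Accelerated mirror descent guarantees $n^{1/4}$.

The upper bound is not specific to least squares. The Hessians of a regression loss at different points are all dominated by one matrix, a multiple of the Gram matrix of the design. We show that the mere existence of such a matrix improves the optimal exponent from two to three. The algorithm does not need to know the matrix.

### 1.1. Setting and Main Results

We study estimators defined by

$$\min_{\theta\in K}\ F(\theta)=f(\theta)+g(\theta),\qquad K\subset\mathbb R^{d_1\times d_2}. \tag{1}$$

The set $K$ is nonempty, compact and convex, and lies in a known nuclear norm ball of radius $\rho$. It may be an intersection of any number of constraints. The penalty $g$ is convex and continuous on $K$. Both $K$ and $g$ are known. The data enter through the convex loss $f$, and one *call* returns $f(\theta)$ and a subgradient $\nabla f(\theta)$. We count calls and allow arbitrary computation between them.

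The main examples have the form

$$f(\theta)=\frac1n\sum_{i=1}^n\varphi_i(\langle X_i,\theta\rangle). \tag{2}$$

The prediction seminorm and the *variance* of the design are

$$\|\theta\|_n^2=\frac1n\sum_i\langle X_i,\theta\rangle^2,\qquad v(X)=\Big\|\frac1n\sum_iX_iX_i^\top\Big\|_{op}\vee\Big\|\frac1n\sum_iX_i^\top X_i\Big\|_{op}.$$

**Example 1 (Lasso).** Identify vectors in $\mathbb R^d$ with diagonal matrices. The nuclear norm becomes the $\ell_1$ norm, and $v(X)$ is the largest diagonal entry of the Gram matrix. A standardized design has $v(X)=1$. In contrast, the largest eigenvalue $L_2$ of its Gram matrix is at least $d/n$ and can be as large as $d$.

#### 1.1.1. Statistical-Optimization Interplay

Suppose $v(X)\le v$ and the noise level is $\sigma$. The statistical error is of order $\sigma\rho\sqrt{v/n}$, up to a logarithm. This equals $\sigma^2D/n=\rho^2v/D$, where

$$D=\rho\sqrt{vn}/\sigma .$$

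We prove that the same quantity $\rho^2v$ governs the optimization error, and that no method can improve the resulting tradeoff (Theorem 4). Under a restricted eigenvalue condition with constant $\kappa$ and sparsity $s$, the optimal count for the fast rate is again a cube root, $(sv/\kappa)^{1/3}$ (Theorems 3 and 5).

#### 1.1.2. Optimization Algorithm and Convergence Analysis

Theorem 1 gives a deterministic method with error $\tilde O(L\rho^2v/k^3)$ whenever the $\varphi_i$ are convex and $L$-smooth. The method does not know $X$, $\varphi_i$, $L$ or $v$, and all its iterates are feasible. For the Lasso the comparison is as follows, with logarithms omitted.

| Method | Error after $k$ calls | Calls for statistical accuracy |
|---|---|---|
| Proximal gradient (Chen, Theorem 9) | $L_2\rho^2/k$ | $L_2D/v$ |
| Accelerated mirror descent (Nesterov 2005) | $v\rho^2/k^2$ | $D^{1/2}$ |
| Steiner-point method (Loginov et al. 2026) | $L_2\rho^2/k^3$ | $(L_2D/v)^{1/3}$ |
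| This paper, upper and lower bounds | $v\rho^2/k^3$ | $D^{1/3}$ |

### 1.2. Related Literature

Minimax rates without a computational budget are given by Raskutti et al. (2011). Agarwal et al. (2012) prove linear convergence to statistical precision under restricted strong convexity and restricted smoothness. Our main result assumes neither. For general functions that are smooth in the $\ell_1$ norm, the exponent two is optimal (Guzmán and Nemirovski 2015), so the common bound on the Hessians is essential here.

The closest algorithm is that of Loginov et al. (2026). They obtain exponent three on the $\ell_1$ ball for functions that are smooth in the known Euclidean norm, extending a result for quadratics that they credit to Ouyang. Bullins et al. (2026) study the Lipschitz version. We borrow from Loginov et al. the accelerated level method with accepted and rejected steps, which builds on Lan (2015) and on the Steiner-point estimates of Bubeck et al. (2020). Their constant is $L_2$, which can exceed $v$ by a factor $d$. Our contribution is to replace it by $v$, also for the nuclear norm, by learning the relevant norm from gradients.

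Karmarkar et al. (2026) solve $\ell_2$-$\ell_1$ matrix games with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products. This gives exponent three for standardized least squares with zero residual. Their method uses bilinearity and products with the matrix, neither of which is available for (1). The idea of learning from a failed step appears in their work.

Our metric update is a reweighted form of full-matrix AdaGrad (Duchi et al. 2011). It solves an online version of the ellipsoid problem behind the $\gamma_2$ norm (Matoušek et al. 2020). A noncommutative estimate related to the last step of Lemma 1 appears in Xie et al. (2025). The variance correction in our potential is modeled on matrix supermartingales (Tropp 2011, Foster et al. 2018).

Deterministic lower bounds with the same exponent are known for quadratics (Loginov et al. 2026) and matrix games (Kornowski and Shamir 2025). A minimax statement requires a bound for randomized methods on regression instances. Ours uses the Gaussian reduction idea of Braverman et al. (2020).

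### 1.3. Organization of the Paper

Section 2 presents the algorithm and its convergence. Section 3 treats binary observations and Lipschitz losses. Section 4 treats linear regression, including the lower bounds. Section 5 discusses open questions. Proofs follow the references.

### 1.4. Notation and Definition

We write $p=d_1+d_2$ and $\Gamma=\log^4(2p)\log(2k)$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors. The nuclear, operator and Frobenius norms are $\|\cdot\|_*$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$.

Let $\mathbb H$ be the space of symmetric $p\times p$ matrices with the trace inner product, and $\mathrm{Id}$ its identity operator. For $a\in\mathbb H$, the operator $a\otimes a$ maps $Z$ to $\langle a,Z\rangle a$. For a self-adjoint operator $M$ on $\mathbb H$, define the matrix $\mathcal V(M)$ by linearity from

$$\mathcal V(a\otimes a)=a^2 .$$

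If $M\succeq0$ and $\xi\sim N(0,M)$, then $\mathcal V(M)=\mathbb E\xi^2$. In particular $\mathcal V$ preserves the semidefinite order. We put $\|a\|_{M^{-1}}^2=\langle a,M^{-1}a\rangle$. The dilation of $u\in\mathbb R^{d_1\times d_2}$ is $\hat u=\begin{pmatrix}0&u\\u^\top&0\end{pmatrix}\in\mathbb H$.

**Definition 1.** The function $f$ is *$(V,\delta)$-smooth* if there are finitely many matrices $B_i$ with $\|\sum B_iB_i^\top\|_{op}\vee\|\sum B_i^\top B_i\|_{op}\le V$ such that, for all $\theta\in K$ and all $h$,

$$0\le f(\theta+h)-f(\theta)-\langle\nabla f(\theta),h\rangle\le\tfrac12\sum_i\langle B_i,h\rangle^2+\delta .$$

If the $\varphi_i$ are convex with $L$-Lipschitz derivatives, then (2) is $(Lv(X),0)$-smooth. It suffices that this hold on the range of $\langle X_i,\theta\rangle$ over $K$, since an affine extension changes no answer to a feasible call.

## 2. General Framework

By translation, we take the ball containing $K$ to be centered at zero.

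### 2.1. Statistical-Optimization Interplay

Fix a design with $v(X)\le v$. With independent standard Gaussians $\gamma_i$, define the Gaussian width

$$w=\mathbb E\sup_{\theta\in K}n^{-1/2}\sum_i\gamma_i\langle X_i,\theta\rangle .$$

The following standard bounds convert optimization error into statistical error.

**Proposition 1.** *We have $w\le\rho\sqrt{2v\log p}$. Let $\tilde\theta\in K$ satisfy $f(\tilde\theta)\le\min_Kf+\varepsilon$.*

*(a) Suppose $y_i=\langle X_i,\theta^*\rangle+\sigma\gamma_i$ with $\theta^*\in K$, and $\varphi_i(t)=(t-y_i)^2/2$. Then $\mathbb E\|\tilde\theta-\theta^*\|_n^2\le2\sigma w/\sqrt n+2\varepsilon$.*

*(b) Suppose the $\varphi_i$ are independent, integrable random functions that are $G$-Lipschitz. Put $\bar f=\mathbb Ef$. Then $\mathbb E\bar f(\tilde\theta)-\min_K\bar f\le3Gw/\sqrt n+\varepsilon$.*

### 2.2. Template Algorithm

The inputs are $K$, $g$, $\rho$ and the budget $k\ge2$. Set

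$$\mu=4+\log(2p),\qquad\tau=\sqrt{2\log k},\qquad\Lambda=(\tau+6)\mu^2,$$

so that $\Lambda^2\le C\Gamma$.

We lift the problem to $\mathcal S=\{Z\in\mathbb H:Z\succeq I/(2p),\ \operatorname{tr}Z=1\}$. Put $\theta(Z)=4\rho Z_{12}$, where $Z_{12}$ is the upper right block. Every $\theta\in K$ has a lift. Indeed, if $\theta=U_1\Sigma U_2^\top$ is a singular value decomposition, take

$$Z=\frac{2-\|\theta\|_*/\rho}{2p}\,I+\frac1{4\rho}\binom{U_1}{U_2}\Sigma\binom{U_1}{U_2}^{\!\top}.$$

Note that $\langle u,\theta(Z)\rangle=2\rho\langle\hat u,Z\rangle$.

For an operator $M\succeq0$ and $\xi\sim N(0,M)$, define the random concave function

$$J_{M,\xi}(Z)=\Big\langle\xi-\frac3\mu\mathcal V(M),\,Z\Big\rangle-\mu\operatorname{tr}(Z\log Z).$$

The *center* and the *potential* of a nonempty compact convex set $\mathcal K\subset\mathcal S$ are

$$z(\mathcal K,M)=\mathbb E\operatorname*{arg\,max}_{\mathcal K}J_{M,\xi}\in\mathcal K,\qquad\Phi(\mathcal K,M)=\mathbb E\max_{\mathcal K}J_{M,\xi}.$$

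The noise $\xi$ stabilizes the center in directions already learned, and the entropy stabilizes it in the others. The term $\mathcal V(M)$ makes the potential decrease when a new direction is learned.

#### 2.2.1. Outer Loop

The outer loop maintains a point $y\in K$ and a lower bound $\underline F\le\min_KF$.

**Algorithm 1.** Make a call at any $\theta_0\in K$. Let $y$ minimize $f(\theta_0)+\langle\nabla f(\theta_0),\theta-\theta_0\rangle+g(\theta)$ over $K$, and let $\underline F$ be the minimum value. Make a call at $y$ and set $m=1$. Run Algorithm 2 repeatedly, doubling $m$ after each failure. Return $y$ when $k$ calls have been used or $F(y)=\underline F$.

#### 2.2.2. Inner Loop

**Algorithm 2 (one stage).** Set

$$\varepsilon=F(y)-\underline F,\quad\ell=\underline F+\frac\varepsilon2,\quad\hat V=\frac{\varepsilon m^3}{1152\rho^2\Lambda^2},\quad\mathcal K=\{Z\in\mathcal S:\theta(Z)\in K\}.$$

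Initialize Algorithm 3, which maintains $M$, and repeat the following steps.

1. Let $Z=z(\mathcal K,M)$. Make a call at $x=(1-\frac1m)y+\frac1m\theta(Z)$.
2. Remove from $\mathcal K$ every $W$ with $f(x)+\langle\nabla f(x),\theta(W)-x\rangle+g(\theta(W))>\ell$. If nothing remains, set $\underline F=\ell$ and stop with success.
3. Let $Z'=z(\mathcal K,M)$ for the new set. Make a call at $y'=(1-\frac1m)y+\frac1m\theta(Z')$. Put $b=f(y')-f(x)-\langle\nabla f(x),y'-x\rangle$.
4. If $b\le\varepsilon/(8m)$, *accept*: set $y=y'$, and stop with success if $F(y)\le\ell+\varepsilon/4$.
5. Otherwise *reject*: put $u=\nabla f(y')-\nabla f(x)$ and pass $a=\hat u/(4b\hat V)^{1/2}$ to Algorithm 3. Stop with failure at the $m$-th rejection.

In steps 1 and 3, the center may be replaced by any point of $\mathcal K$ within nuclear distance $1/m$ of it.

The metric update uses one more piece of notation. For a matrix $P\succ0$, let $\mathcal L_P(a)=(Pa+aP)/2$, a positive definite operator on $\mathbb H$. For an operator $S\succ0$, put

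$$N(S,P)=\mathcal L_P^{-1/2}\big(\mathcal L_P^{1/2}S\mathcal L_P^{1/2}\big)^{1/2}\mathcal L_P^{-1/2}.$$

**Algorithm 3 (metric update).** Start from $S=\mathrm{Id}/p^3$, $P=I/p$ and $M=\mathrm{Id}/p$. On receiving $a$, perform the following update $p^2$ times:

$$S'=S+\frac{a\otimes a}{mp^2},\qquad E=N(S',P)-N(S,P),$$

$$M\leftarrow M+E,\qquad P\leftarrow P+\tfrac13P^{1/2}\mathcal V(E)P^{1/2},\qquad S\leftarrow S'.$$

### 2.3. Optimization Convergence Analysis

**Theorem 1.** *Algorithm 1 makes at most $k$ calls, all in $K$. For every pair $(V,\delta)$ such that $f$ is $(V,\delta)$-smooth, its output $\tilde\theta\in K$ satisfies*

$$F(\tilde\theta)-\min_KF\le\max\Big\{\frac{C\,\Gamma\,V\rho^2}{k^3},\ 8k\delta\Big\}.$$

The difficulty is to bound the number of rejections. Call $a_1,\dots,a_m\in\mathbb H$ *admissible* if there is an operator $A$ with $\mathcal V(A)\preceq I$ and $a_t\otimes a_t\preceq A$ for all $t$. Let $M_t$ be the metric after Algorithm 3 has received $a_1,\dots,a_t$. The first lemma shows that $M_t$ can stand in for the unknown $A$.

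**Lemma 1.** *For every admissible sequence,*

$$0\prec M_0\preceq\dots\preceq M_m,\qquad\mathcal V(M_m)\preceq\mu^2I,\qquad\sum_{t=1}^m\|a_t\|^2_{M_t^{-1}}\le6m .$$

The second lemma controls the movement of the center in a direction that is learned only after the move.

**Lemma 2.** *Let $\mathcal K'\subset\mathcal K\subset\mathcal S$ be nonempty, compact and convex, and let $0\preceq M\preceq M'$. Then $\Delta=\Phi(\mathcal K,M)-\Phi(\mathcal K',M')\ge0$. If also $M'\succ0$ and $\mathcal V(M')\preceq\mu^2I$, then for all $a\in\mathbb H$,*

$$|\langle a,z(\mathcal K',M)-z(\mathcal K,M)\rangle|\le\|a\|_{M'^{-1}}\big((\tau+6)\Delta+2\mu/k\big).$$

Together they give the following estimate.

**Proposition 2.** *Let $a_1,\dots,a_m$ be admissible, with $m\le k$. Let $\mathcal K_1\supset\mathcal K_1'\supset\mathcal K_2\supset\dots\supset\mathcal K_m'$ be nonempty compact convex subsets of $\mathcal S$. Then*

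$$\min_{t\le m}\big|\langle a_t,z(\mathcal K_t',M_{t-1})-z(\mathcal K_t,M_{t-1})\rangle\big|\le\sqrt6\,\Lambda/m .$$

Strong convexity of the entropy alone gives $m^{-1/2}$ in place of $m^{-1}$. This difference is the source of the extra power of $k$.

### 2.4. Remark

The work between calls does not involve the $n$ observations. A center can be approximated by averaging $O(pm^2\log(k/\eta))$ independent maximizers of $J_{M,\xi}$. The average is feasible, and by Hoeffding's inequality in Hilbert space it has the required accuracy with probability at least $1-\eta/k$. This takes polynomially many convex programs, but the overhead is large. Our results concern the number of passes over the data, not wall-clock time.

## 3. Application to 1-Bit Observations and Lipschitz Losses

Suppose $Y_i\in\{\pm1\}$ are independent, with $\mathbb P(Y_i=1)=l(\langle X_i,\theta^*\rangle)$ and $\theta^*\in K$. Assume that $l$ and $1-l$ are log-concave, and let $\varphi_i$ be the negative log-likelihood. Then $\bar f(\theta)-\min_K\bar f$ is the average Kullback–Leibler divergence from the true model. This covers sparse logistic regression and the 1-bit matrix completion model of Davenport et al. (2014).

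**Theorem 2.** *In the setting of Proposition 1(b), let the $\varphi_i$ be convex and run Algorithm 1 with $g=0$. Then*

$$\mathbb E\bar f(\tilde\theta)-\min_K\bar f\le CG\rho\sqrt v\Big(\sqrt{\frac{\log p}n}+\frac{\sqrt\Gamma}k\Big).$$

*If the derivatives $\varphi_i'$ are also $L$-Lipschitz, the same output satisfies*

$$\mathbb E\bar f(\tilde\theta)-\min_K\bar f\le C\Big(G\rho\sqrt{\frac{v\log p}n}+\frac{\Gamma L\rho^2v}{k^3}\Big).$$

**Remark 1.** The logistic link has $G=1$ and $L=1/4$. Hence $\tilde O(1+(\rho^2vn)^{1/6})$ calls reach the statistical term on every design, with no lower bound on curvature. For the hinge and quantile losses, $\tilde O(\sqrt n)$ subgradient calls suffice, whereas the mirror descent bound requires $\tilde O(n)$.

## 4. Application to Linear Regression (Lasso and Trace Regression)

Consider the model of Proposition 1(a), with calls made to the least squares loss. The results cover both vectors in $\mathbb R^d$, as in Example 1, and matrices, for which $d=\min\{d_1,d_2\}$.

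### 4.1. Lower Bound

The lower bound allows a stronger oracle. A *product method* sees the response vector and makes $2k$ adaptive products with the design matrix or its transpose. It may be randomized and may return any estimate. Every method that uses $k$ calls is a product method.

**Theorem 3.** *Let $\sigma\ge0$ and $k\ge1$, and fix a product method with output $\hat\theta$.*

*(a) If $12k\le\min\{n,d\}$, there are a vector design with $v(X)\le v$ and a vector $\theta^*$ with $\|\theta^*\|_1\le\rho$ such that*

$$\mathbb E\|\hat\theta-\theta^*\|_n^2\ge c\rho^2v/k^3 .$$

*(b) Suppose $s\le d\le n/2$, $0<\kappa\le v/2$ and $k\le c\min\{s,(sv/\kappa)^{1/3}\}$. Then the same bound holds with $\theta^*$ being $s$-sparse and the design satisfying $\|h\|_n^2\ge\kappa\|h\|_2^2$ for all $h\in\mathbb R^d$.*

### 4.2. Overall Results

Define the minimax risk with budget $k$ by

$$\mathcal R(k)=\inf_{\hat\theta}\ \sup_{v(X)\le v}\ \sup_{\|\theta^*\|_*\le\rho}\mathbb E\|\hat\theta-\theta^*\|_n^2,$$

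where the infimum is over all randomized methods that use at most $k$ calls.

**Theorem 4 (cube-root law).** *Suppose $1\le D\le\min\{n,d\}$. For every $k\ge1$,*

$$c\,\rho^2v\Big(\frac1D+\frac1{k^3}\Big)\le\mathcal R(k)\le C\,\rho^2v\Big(\frac{\sqrt{\log p}}D+\frac\Gamma{k^3}\Big).$$

The upper bound extends to every constraint set that is invariant under sign changes of the coordinates. Examples are the balls of the elastic net, the group Lasso and the sorted $\ell_1$ norm.

**Corollary 1.** *Let $K\subset\mathbb R^d$ be compact, convex and invariant under sign changes, and let $\theta^*\in K$. Suppose every diagonal entry of the Gram matrix equals one. Then Algorithm 1, with $\rho=\max_K\|\theta\|_1$, gives*

$$\mathbb E\|\tilde\theta-\theta^*\|_n^2\le\frac{2\sigma w}{\sqrt n}+\frac{C\,\Gamma w^2}{k^3}.$$

Here a single geometric quantity controls both errors. We next turn to fast rates. Let $\mathcal E$ be the parameter space, either all matrices or the diagonal ones.

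**Theorem 5.** *Let $v(X)\le v$, and let $\theta^*\in\mathcal E$ have rank at most $r$ and $\|\theta^*\|_*\le\rho$. Suppose*

$$\|h\|_n^2\ge\kappa\|h\|_F^2-\frac\kappa{128r}\|h\|_*^2\qquad\text{for all }h\in\mathcal E. \tag{3}$$

*Put $\lambda=4\sigma\sqrt{v\log p/n}>0$, and enlarge $\rho$ if necessary so that $\kappa\rho\ge128r\lambda$. Given these parameters, a restarted form of Algorithm 1 uses*

$$\tilde O\big(1+(rv/\kappa)^{1/3}\big)\cdot\log\frac{\kappa\rho}{r\lambda}$$

*calls. With probability at least $1-1/p$, its output satisfies*

$$\|\tilde\theta-\theta^*\|_n^2\le256\,r\lambda^2/\kappa,\qquad\|\tilde\theta-\theta^*\|_F^2\le384\,r\lambda^2/\kappa^2 .$$

**Remark 2.** For the Lasso, $r=s$, and (3) is condition (58) of Chen up to a constant. When $v/s^2\le\kappa\le v/2$, Theorem 3(b) shows that fewer than $c(sv/\kappa)^{1/3}$ calls leave an error of order at least $\kappa\rho^2/s$, however small the noise. The count in Theorem 5 is therefore optimal up to logarithms. Fewer calls can suffice under an additional restricted smoothness assumption.

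## 5. Discussion

For $\ell_1$ and nuclear norm regression, the optimization part of the minimax risk decays as $k^{-3}$. Its constant is the same design quantity that determines the statistical error.

Three questions remain open. The logarithmic factors in Theorem 4 do not match. The centers are expensive, and it would be useful to reach the same rate with work between calls comparable to that of proximal gradient descent. Finally, we do not know whether the bound $w^2/k^3$ of Corollary 1 is attainable on every convex set when the design is unknown.

## References

Agarwal A, Negahban S, Wainwright MJ (2012) Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.* 40.

Bhatia R (2007) *Positive Definite Matrices* (Princeton University Press).

Braverman M, Hazan E, Simchowitz M, Woodworth B (2020) The gradient complexity of linear regression. *COLT*.

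Bubeck S, Klartag B, Lee YT, Li Y, Sellke M (2020) Chasing nested convex bodies nearly optimally. *SODA*.

Bullins B, Guzmán C, Martínez-Rubio D, Molina M (2026) The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.

Chen R (manuscript) Interplay between statistical accuracy and running time cost: A framework and cases.

Davenport MA, Plan Y, van den Berg E, Wootters M (2014) 1-bit matrix completion. *Inf. Inference* 3.

Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.

Duchi J, Hazan E, Singer Y (2011) Adaptive subgradient methods for online learning and stochastic optimization. *J. Mach. Learn. Res.* 12.

Edelman A (1988) Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.* 9.

Foster DJ, Rakhlin A, Sridharan K (2018) Online learning: Sufficient statistics and the Burkholder method. *COLT*.

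Guzmán C, Nemirovski A (2015) On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31.

Karmarkar I, O'Carroll L, Sidford A (2026) Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

Kornowski G, Shamir O (2025) The oracle complexity of simplex-based matrix games. *COLT*.

Lan G (2015) Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* 149.

Ledoux M, Talagrand M (1991) *Probability in Banach Spaces* (Springer).

Loginov T, Gasnikov A, Dorn Y, Shestakov A, Tupitsa N, Osmanov O, Dvinskikh D (2026) The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

Matoušek J, Nikolov A, Talwar K (2020) Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*

Nesterov Y (2005) Smooth minimization of non-smooth functions. *Math. Program.* 103.

Nesterov Y (2015) Universal gradient methods for convex optimization problems. *Math. Program.* 152.

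Raskutti G, Wainwright MJ, Yu B (2011) Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57.

Tropp JA (2011) Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.

Tropp JA (2015) An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Xie S, Wang T, Wu B, Li Z (2025) A tale of two geometries: Adaptive optimizers and non-Euclidean descent. Preprint.

# Proofs of Statements

We first derive the statistical results from Proposition 1 and Theorems 1 and 3. We then prove Proposition 1, the optimization results, and the lower bound.

## EC.1. Proof of Theorem 2

In the smooth case, $f$ is $(Lv,0)$-smooth, and the claim follows from Theorem 1 and Proposition 1(b).

In the Lipschitz case we use the device of Nesterov (2015). For every $L>0$,

$$\varphi_i(t+h)-\varphi_i(t)-\varphi_i'(t)h\le2G|h|\le Lh^2/2+2G^2/L .$$

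Thus $f$ is $(Lv,2G^2/L)$-smooth for every $L$. Apply Theorem 1 with $L=Gk^2/(\rho\sqrt{v\Gamma})$. ∎

## EC.2. Proof of Theorem 4 and Corollary 1

For unit vectors $x,x'$, we have $\sum_i(x^\top B_ix')^2\le x^\top(\sum_iB_iB_i^\top)x$. The singular value decomposition and the triangle inequality therefore give, for the matrices of Definition 1,

$$\sum_i\langle B_i,h\rangle^2\le V\|h\|_*^2. \tag{4}$$

For $k=1$, the estimate zero has risk at most $\rho^2v$ by (4). For $k\ge2$, the upper bound follows from Theorem 1 and Proposition 1(a).

For the lower bound, let $X_i=\sqrt{nv}\,e_ie_i^\top$ for $i\le\lfloor D\rfloor$, and let the other $X_i$ vanish. Give the first $\lfloor D\rfloor$ diagonal entries of $\theta^*$ independent uniform signs and magnitude $\rho/D=\sigma/\sqrt{nv}$. Set its other entries to zero. Each sign is observed once in standard Gaussian noise. Even with all the data, the Bayes risk is at least $c\lfloor D\rfloor\sigma^2/n\ge c\rho^2v/(2D)$.

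If $12k\le\min\{n,d\}$, Theorem 3(a) supplies the term $k^{-3}$, using diagonal designs in the matrix case. Otherwise $k^{-3}\le12/D$, and the first term dominates.

For the corollary, $v=1$ and each coordinate of $n^{-1/2}\sum_i\gamma_iX_i$ is standard Gaussian. Matching signs gives $w\ge\sqrt{2/\pi}\,\|\theta\|_1$ for every $\theta\in K$. Hence $\rho^2\le\pi w^2/2$, and Theorem 1 and Proposition 1(a) apply. ∎

## EC.3. Proof of Theorem 5

Let $\zeta=\sigma n^{-1}\sum_i\gamma_iX_i$. By (5) below, $\|\zeta\|_{op}\le\lambda/2$ with probability at least $1-1/p$. We work on this event.

Put $\theta_0=0$, $\rho_j=2^{-j}\rho$ and $\lambda_j=\kappa\rho_j/(128r)$. For each $j\ge0$ with $\lambda_j\ge\lambda$, obtain $\theta_{j+1}$ by minimizing $f+\lambda_j\|\cdot\|_*$ over $\{\theta\in\mathcal E:\|\theta-\theta_j\|_*\le\rho_j\}$ to accuracy

$$\varepsilon_j=8r\lambda_j^2/\kappa=\kappa\rho_j^2/(2048r).$$

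By Theorem 1, each run needs $\tilde O(1+(rv/\kappa)^{1/3})$ calls.

Suppose inductively that $\theta^*$ is feasible in run $j$, and put $h=\theta_{j+1}-\theta^*$. Write $h=h_1+h_2$, where $h_2$ is the component orthogonal to both the row and column spaces of $\theta^*$. Then $\|h_1\|_*\le\sqrt{2r}\|h\|_F$ and

$$\|\theta^*\|_*-\|\theta^*+h\|_*\le\|h_1\|_*-\|h_2\|_*\le2\|h_1\|_*-\|h\|_* .$$

Compare the objective values at $\theta_{j+1}$ and $\theta^*$, and then use (3):

$$\|h\|_n^2+\lambda_j\|h\|_*\le4\lambda_j\sqrt{2r}\|h\|_F+2\varepsilon_j\le4\lambda_j\sqrt{2r/\kappa}\,\|h\|_n+\tfrac12\lambda_j\|h\|_*+2\varepsilon_j .$$

The first term on the right is at most $\frac12\|h\|_n^2+16r\lambda_j^2/\kappa$. Therefore

$$\|h\|_n^2+\lambda_j\|h\|_*\le64r\lambda_j^2/\kappa .$$

In particular $\|h\|_*\le\rho_j/2$, which continues the induction. The last run has $\lambda_j<2\lambda$. This gives the prediction bound and $\|h\|_*\le128r\lambda/\kappa$. The Frobenius bound follows from (3). ∎

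## EC.4. Proof of Proposition 1

Theorem 4.1.1 of Tropp (2015) states that

$$\mathbb E\Big\|\sum_i\gamma_iX_i\Big\|_{op}\le\sqrt{2nv\log p},\qquad\mathbb P\Big(\Big\|\sum_i\gamma_iX_i\Big\|_{op}\ge t\Big)\le pe^{-t^2/(2nv)}. \tag{5}$$

Duality of the norms gives the bound on $w$.

For (a), the inequality $f(\tilde\theta)\le f(\theta^*)+\varepsilon$ reads $\frac12\|\tilde\theta-\theta^*\|_n^2\le\langle\zeta,\tilde\theta-\theta^*\rangle+\varepsilon$, with $\zeta$ as in EC.3. Take expectations.

For (b), the expected excess risk is at most $\varepsilon+\mathbb E\sup_K(\bar f-f)$. By symmetrization and contraction (Ledoux and Talagrand 1991), the last term is at most $2Gn^{-1}\mathbb E\sup_K\sum_i\epsilon_i\langle X_i,\theta\rangle$, with independent uniform signs $\epsilon_i$. Replacing signs by Gaussians costs a factor at most $\sqrt{\pi/2}$. ∎

## EC.5. Proof of Theorem 1

*Step 1: a stage uses at most $6m$ calls.* By convexity, no cut removes a lift of a point with $F\le\ell$. Hence $\underline F$ remains a valid lower bound. Since $Z'$ satisfies the latest cut, convexity also gives

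$$F(y')\le(1-\tfrac1m)F(y)+\tfrac1m\ell+b .$$

While $F(y)>\ell+\varepsilon/4$, each acceptance lowers $F(y)$ by at least $\varepsilon/(8m)$. There are thus at most $2m$ acceptances and at most $3m$ trials. The gap $F(y)-\underline F$ never increases, and a success multiplies it by at most $3/4$.

*Step 2: a stage cannot fail if $m\le k$, $\hat V\ge V$ and $\delta\le\varepsilon/(8m)$.* Consider a rejection. For every $h$, Definition 1 gives

$$f(x)+\langle\nabla f(x),y'+h-x\rangle\le f(y'+h)\le f(y')+\langle\nabla f(y'),h\rangle+\tfrac12\sum_i\langle B_i,h\rangle^2+\delta .$$

Thus $b+\delta+\langle u,h\rangle+\frac12\sum_i\langle B_i,h\rangle^2\ge0$. Optimizing the scale of $h$ and using $\delta<b$, we get

$$\langle u,h\rangle^2\le4b\sum_i\langle B_i,h\rangle^2 .$$

Consequently $a\otimes a\preceq A$, where $A=\hat V^{-1}\sum_i\hat B_i\otimes\hat B_i$. Since $\mathcal V(A)=\hat V^{-1}\sum_i\hat B_i^2\preceq I$, the rejected directions are admissible. In particular $\|a\|_{op}\le1$.

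Convexity gives $\langle u,y'-x\rangle\ge b$. Also $\langle u,y'-x\rangle=(2\rho/m)\langle\hat u,Z'-Z\rangle$. At every rejection, therefore,

$$\langle a,Z'-Z\rangle\ge\frac m{4\rho}\sqrt{\frac b{\hat V}}>\sqrt{\frac{m\varepsilon}{128\rho^2\hat V}}=\frac{3\Lambda}m .$$

If there were $m$ rejections, Proposition 2 would bound one of these quantities by $(\sqrt6\Lambda+2)/m<3\Lambda/m$. The term $2/m$ accounts for inexact centers. This is a contradiction.

*Step 3: counting calls.* We may assume the budget is exhausted. Let $\varepsilon_*$ be the gap at the start of the stage that is cut off, possibly before its first call. The final error is at most $\varepsilon_*$, so we may also assume $\varepsilon_*>8k\delta$.

Put $B=1152V\rho^2\Lambda^2$ and $\bar m(\varepsilon)=(B/\varepsilon)^{1/3}$. By (4), the initial gap satisfies $\varepsilon_0\le2V\rho^2+\delta$. Since $\delta\le\varepsilon_0/8$, we get $\varepsilon_0\le B$, so $\bar m\ge1$ at every stage.

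A failed stage has $m\le k$, and Step 2 then forces $m<\bar m(\varepsilon)$. Because $m$ doubles only after a failure, every stage has $m\le2\bar m(\varepsilon)$. The failed stages together use at most $12\bar m(\varepsilon_*)$ calls. The other stages, counted backwards from $j=0$, have gaps at least $(4/3)^j\varepsilon_*$. Hence

$$k\le2+12\bar m(\varepsilon_*)+12\bar m(\varepsilon_*)\sum_{j\ge0}(3/4)^{j/3}\le146\,\bar m(\varepsilon_*).$$

This gives $\varepsilon_*\le146^3B/k^3$. ∎

## EC.6. Proof of Proposition 2

Let $\Delta_t=\Phi(\mathcal K_t,M_{t-1})-\Phi(\mathcal K_t',M_t)$. The entropy $-\operatorname{tr}(Z\log Z)$ lies in $[0,\log p]$. By the first assertion of Lemma 2,

$$\Phi(\mathcal K_1,M_0)\le\Phi(\mathcal K_1,0)\le\mu\log p .$$

Evaluating $J$ at a fixed point of $\mathcal K_m'$ and using Lemma 1 gives $\Phi(\mathcal K_m',M_m)\ge-3\mu$. Since the sets are nested, $\sum_t\Delta_t\le\mu(\log p+3)$.

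The numbers $r_t=(\tau+6)\Delta_t+2\mu/k$ therefore sum to at most $\Lambda$. By Lemma 2, the minimum in the proposition is at most the geometric mean of the products $\|a_t\|_{M_t^{-1}}r_t$. By Lemma 1 and the inequality of arithmetic and geometric means, this is at most $\sqrt6\cdot\Lambda/m$. ∎

## EC.7. Proof of Lemma 1

The operator $N(S,P)$ is the geometric mean of $\mathcal L_P^{-1}$ and $S$. The geometric mean is monotone in each argument (Bhatia 2007, Chapter 4). Thus $N$ increases with $S$ and decreases with $P$.

We have $\operatorname{tr}(\mathcal L_PM)=\langle P,\mathcal V(M)\rangle$ for every $M$. Define

$$\Psi(S,P)=\min_{N\succ0}\big\{\operatorname{tr}(SN^{-1})+\langle P,\mathcal V(N)\rangle\big\},$$

which increases in both arguments. The minimizer solves $N\mathcal L_PN=S$, so it equals $N(S,P)$. Hence

$$\Psi(S,P)=2\langle P,\mathcal V(N(S,P))\rangle=2\operatorname{tr}\big(\mathcal L_P^{1/2}S\mathcal L_P^{1/2}\big)^{1/2}. \tag{6}$$

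Index the $mp^2$ elementary updates by $j$. Each $E_j\succeq0$, so $M$ and $P$ increase. Initially $M=N(S_0,P_0)$. By induction, after update $j$,

$$M\succeq N(S_j,P_{j-1})\succeq N(S_j,P_j). \tag{7}$$

*The trace of $P$.* Put

$$\beta_j=\Psi(S_j,P_{j-1})-\Psi(S_{j-1},P_{j-1})=2\langle P_{j-1},\mathcal V(E_j)\rangle .$$

Then $\operatorname{tr}P_j=1+\frac16\sum_{i\le j}\beta_i$. Let $\tilde A=A+\mathrm{Id}/p$. Since $\mathcal V(\mathrm{Id})=\frac{p+1}2I$, we have $\mathcal V(\tilde A)\preceq2I$. Also $\operatorname{tr}(S_0\tilde A^{-1})\le1$ and $\|a_t\|_{\tilde A^{-1}}\le1$, so $\operatorname{tr}(S_j\tilde A^{-1})\le2$. Monotonicity in $P$ and the choice $N=\tilde A$ give

$$\sum_{i\le j}\beta_i\le\Psi(S_j,P_{j-1})\le2+2\operatorname{tr}P_{j-1}.$$

By induction, $\operatorname{tr}P_j\le2$ for all $j$, and $\sum_j\beta_j\le6$.

*The norms of the $a_t$.* Suppose update $j$ uses $a_t$. Take $N(S_j,P_{j-1})$ as a candidate in the minimum defining $\Psi(S_{j-1},P_{j-1})$. Together with (7), this gives

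$$\beta_j\ge\frac{\langle a_t,N(S_j,P_{j-1})^{-1}a_t\rangle}{mp^2}\ge\frac{\|a_t\|_{M_t^{-1}}^2}{mp^2}.$$

Summing over $j$ proves $\sum_t\|a_t\|^2_{M_t^{-1}}\le6m$.

*The variance of $M_m$.* For $R\succeq0$, the triangle inequality for the nuclear norm of the block operator $(R^{1/2},x)$ gives $\operatorname{tr}(R+x\otimes x)^{1/2}\le\operatorname{tr}R^{1/2}+\|x\|$. By (6) and $a_t^2\preceq I$,

$$\beta_j\le2\sqrt{\langle P_{j-1},a_t^2\rangle/(mp^2)}\le2\sqrt2/p .$$

Since $P_{j-1}\succeq I/p$, it follows that $\|\mathcal V(E_j)\|_{op}\le p\beta_j/2\le3$. Thus $Q_j=P_j-P_{j-1}$ satisfies $0\preceq Q_j\preceq P_{j-1}$.

Write $R_j(s)=(P_j+sI)^{-1}$ for $s>0$. Apply the inequality $Y\preceq2(I-(I+Y)^{-1})$, valid for $0\preceq Y\preceq I$, to $Y=R_{j-1}^{1/2}Q_jR_{j-1}^{1/2}$. It gives $R_{j-1}Q_jR_{j-1}\preceq2(R_{j-1}-R_j)$. Summing over $j$,

$$\sum_jR_{j-1}(s)Q_jR_{j-1}(s)\preceq2\Big(\frac1{s+1/p}-\frac1{s+2}\Big)I\preceq2\min\Big\{p,\frac1s,\frac2{s^2}\Big\}I .$$

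Now use $P^{-1/2}=\pi^{-1}\int_0^\infty s^{-1/2}(P+sI)^{-1}ds$ and Minkowski's integral inequality. For every unit vector $x$,

$$\Big(\sum_j\|Q_j^{1/2}P_{j-1}^{-1/2}x\|^2\Big)^{1/2}\le\frac{\sqrt2}\pi\int_0^\infty\min\Big\{p,\frac1s,\frac2{s^2}\Big\}^{1/2}\frac{ds}{\sqrt s}=\frac{\sqrt2}\pi\,\mu .$$

The intervals $(0,1/p)$, $(1/p,2)$ and $(2,\infty)$ contribute $2$, $\log(2p)$ and $2$ to the integral. Finally, $\mathcal V(E_j)=3P_{j-1}^{-1/2}Q_jP_{j-1}^{-1/2}$ and $\mathcal V(M_0)\preceq I$. Therefore $\mathcal V(M_m)\preceq(1+6\mu^2/\pi^2)I\preceq\mu^2I$. ∎

## EC.8. Proof of Lemma 2

*Two matrix inequalities.* Let $Z,Z'\in\mathcal S$ have eigenpairs $(s_j,e_j)$ and $(t_i,e_i')$. The Bregman divergence of $\operatorname{tr}(Z\log Z)$ satisfies

$$\sum_{i,j}\langle e_i',e_j\rangle^2\Big(t_i\log\frac{t_i}{s_j}-t_i+s_j\Big)\ge\sum_{i,j}\langle e_i',e_j\rangle^2(\sqrt{t_i}-\sqrt{s_j})^2=\|\sqrt{Z'}-\sqrt Z\|_F^2 .$$

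Hence, if $Z$ maximizes $J=J_{M,\xi}$ over a convex set containing $Z'$, first-order optimality gives

$$J(Z)-J(Z')\ge\mu\|\sqrt{Z'}-\sqrt Z\|_F^2. \tag{8}$$

Next, $Z'-Z=\sqrt{Z'}(\sqrt{Z'}-\sqrt Z)+(\sqrt{Z'}-\sqrt Z)\sqrt Z$. For every $b\in\mathbb H$ this yields

$$|\langle b,Z'-Z\rangle|\le\|\sqrt{Z'}-\sqrt Z\|_F\big(\|b\sqrt Z\|_F+\|b\sqrt{Z'}\|_F\big). \tag{9}$$

*Response to a perturbation.* By strong concavity, the maximizer over a fixed set is a Lipschitz function of $\xi$. Let $Z_s$ be the maximizer when $\xi$ is replaced by $\xi+sb$, with $s\ge0$. Adding two instances of (8) gives

$$s\langle b,Z_s-Z_0\rangle\ge2\mu\|\sqrt{Z_s}-\sqrt{Z_0}\|_F^2 .$$

Combining this with the square of (9), we obtain $\langle b,Z_s-Z_0\rangle\le s\langle b^2,Z_s+Z_0\rangle/\mu$. Wherever the derivative exists,

$$\frac d{ds}\langle b,Z_s\rangle\le\frac2\mu\langle b^2,Z_s\rangle. \tag{10}$$

*Decrease of the potential.* Write $M'-M=\sum_jb_j\otimes b_j$, and put $W=\mathcal V(M'-M)=\sum_jb_j^2$. Let $\xi\sim N(0,M)$ and $\zeta=\sum_j\gamma_jb_j$, where the $\gamma_j$ are standard Gaussians independent of each other and of $\xi$. Let $Z$ and $Z'$ maximize $J=J_{M,\xi}$ over $\mathcal K$ and $\mathcal K'$. Let $Z''$ maximize $J_{M',\xi+\zeta}$ over $\mathcal K'$.

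Gaussian integration by parts in each $\gamma_j$, together with (10), gives $\mathbb E\langle\zeta,Z''\rangle\le\frac2\mu\langle W,\mathbb EZ''\rangle$. By (8),

$$\Delta=\mathbb E[J(Z)-J(Z'')]-\mathbb E\langle\zeta,Z''\rangle+\frac3\mu\langle W,\mathbb EZ''\rangle\ge\mu\,\mathbb E\|\sqrt Z-\sqrt{Z''}\|_F^2+\frac1\mu\langle W,\mathbb EZ''\rangle. \tag{11}$$

This proves $\Delta\ge0$.

Inequality (11) also applies to the transitions from $(\mathcal K,M)$ to $(\mathcal K',M)$ and from $(\mathcal K',M)$ to $(\mathcal K',M')$. Their potential drops are nonnegative and sum to $\Delta$. Write $\|Y\|_{L^2}^2=\mathbb E\|Y\|_F^2$. We conclude that any two of $\sqrt Z,\sqrt{Z'},\sqrt{Z''}$ are within $L^2$ distance $\sqrt{\Delta/\mu}$, and that $\langle W,\mathbb EZ''\rangle\le\mu\Delta$.

*Splitting the direction.* By scaling, assume $\|a\|_{M'^{-1}}=1$. Put $q=M'^{-1}a$ and write

$$a=a_{\rm old}+a_{\rm new},\qquad a_{\rm old}=Mq,\qquad a_{\rm new}=(M'-M)q .$$

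Since $\langle q,Mq\rangle+\langle q,(M'-M)q\rangle=1$, we have $a_{\rm new}\otimes a_{\rm new}\preceq M'-M$. Also $a_{\rm old}=tM^{1/2}e$ for a unit vector $e\in\mathbb H$ and some $t\in[0,1]$.

*The new part.* We have $a_{\rm new}^2\preceq W\preceq\mu^2I$. Thus $\|a_{\rm new}\sqrt{Z''}\|_{L^2}\le\sqrt{\mu\Delta}$ and $\|a_{\rm new}\|_{op}\le\mu$. By the triangle inequality, both $\|a_{\rm new}\sqrt Z\|_{L^2}$ and $\|a_{\rm new}\sqrt{Z'}\|_{L^2}$ are at most $2\sqrt{\mu\Delta}$. Now (9) and the Cauchy–Schwarz inequality give

$$|\mathbb E\langle a_{\rm new},Z'-Z\rangle|\le\sqrt{\Delta/\mu}\cdot4\sqrt{\mu\Delta}=4\Delta .$$

*The old part.* Write $\xi=M^{1/2}\gamma$ with $\gamma$ standard Gaussian in $\mathbb H$, and put

$$\psi(\gamma)=\max_{\mathcal K}J-\max_{\mathcal K'}J\ge0 .$$

Then $\mathbb E\psi\le\Delta$. The maximizers are unique, so $\psi$ is differentiable, with $\partial_e\psi=\langle M^{1/2}e,Z-Z'\rangle$. Since $(M^{1/2}e)^2\preceq\mathcal V(M)\preceq\mu^2I$, we have $|\partial_e\psi|\le2\mu$.

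Let $\omega=\langle e,\gamma\rangle$. Let $\chi$ equal one on $[-\tau,\tau]$, vanish outside $[-\tau-1,\tau+1]$, and be linear in between. Integration by parts gives

$$|\mathbb E\,\chi(\omega)\partial_e\psi|=|\mathbb E\,(\omega\chi(\omega)-\chi'(\omega))\psi|\le(\tau+2)\Delta .$$

The remainder satisfies $|\mathbb E(1-\chi(\omega))\partial_e\psi|\le2\mu\,\mathbb P(|\omega|>\tau)\le2\mu/k$. Therefore

$$|\mathbb E\langle a_{\rm old},Z'-Z\rangle|\le(\tau+2)\Delta+2\mu/k .$$

Adding the two parts proves the lemma. ∎

## EC.9. Proof of Theorem 3

Let $\pi_j(t)$ be the probability that a $j\times j$ standard Gaussian matrix has least singular value $s_{\min}\le t$. We use two consequences of the exact density in Edelman (1988):

$$\pi_j(t)\le t\sqrt j,\qquad\lim_{t\downarrow0}\pi_j(t)/t=\mathbb E\chi_j\in\big[\sqrt{j/2},\sqrt j\,\big]. \tag{12}$$

Here $\chi_j$ is the norm of a standard Gaussian vector in $\mathbb R^j$.

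**Lemma EC.1.** *Let $m=4(j+1)$ and let $G$ be an $m\times m$ standard Gaussian matrix. Suppose an algorithm makes $j$ adaptive products with $G$ or $G^\top$ and returns $x$. Then $\mathbb P(\|Gx-e_1\|_2\le\eta/\sqrt m)\le2\eta$ for all $\eta>0$.*

*Proof.* Condition on the internal randomness, and reveal $Gx$ as well. After orthogonalizing and adding queries, we may assume that the transcript $\mathcal T$ consists of $m/4$ orthonormal queries on each side and their answers.

Complete the queries to orthonormal bases chosen from $\mathcal T$. In these bases, the first $m/4$ rows and columns of $G$ are known. Conditionally on $\mathcal T$, the remaining block is standard Gaussian. This follows by induction, since each query reveals one row or column of the current unknown block after a rotation determined by the past.

Rotate the last $3m/4$ rows so that the known lower left block is supported on the first $m/4$ of them. The last $m/2$ rows of $G$ then have the form $(0,G_2)$. Here $G_2$ is standard Gaussian and independent of $\mathcal T$ and of the first $m/2$ rows.

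The kernel of those first rows has dimension $m/2$. Since $G$ is almost surely invertible, this kernel projects injectively onto the last $3m/4$ coordinates. Let the columns of $Q$ be an orthonormal basis of the image. Lifting a vector back to the kernel cannot decrease its norm, so $s_{\min}(G)\le s_{\min}(G_2Q)$. The matrix $G_2Q$ is standard Gaussian of order $m/2$. Hence

$$\mathbb P(s_{\min}(G)\le t\mid\mathcal T)\ge\pi_{m/2}(t).$$

Fix $R>0$ and let $\mathcal A=\{\|Gx-e_1\|_2\le\eta/\sqrt m,\ \|x\|_2\le R\}$. This event is determined by $\mathcal T$. Let $u$ be the left singular vector of $G$ for $s_{\min}(G)$. On $\mathcal A\cap\{s_{\min}(G)\le t\}$,

$$|u_1|\le|\langle u,Gx\rangle|+\eta/\sqrt m\le tR+\eta/\sqrt m .$$

By rotation invariance, $u$ is uniform on the sphere up to sign and independent of $s_{\min}(G)$. Also $\mathbb P(|u_1|\le h)\le h\sqrt m$ for all $h>0$. Therefore

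$$\mathbb P(\mathcal A)\,\pi_{m/2}(t)\le\pi_m(t)\,(\eta+tR\sqrt m).$$

Divide by $t$ and let $t\downarrow0$. By (12), $\mathbb P(\mathcal A)\le2\eta$. Finally let $R\to\infty$. ∎

*The hard instances.* Take $m=4(2k+1)$, and let $\mathcal G$ be the event

$$\|G\|_{op}\le4\sqrt m,\qquad s_{\min}(G)\ge\frac1{8\sqrt m},\qquad\|G^{-1}e_1\|_2\le8 .$$

The first condition fails with probability at most $e^{-2m}$ (Davidson and Szarek 2001). The second fails with probability at most $1/8$, by (12). The third fails with probability at most $1/10$. Indeed, $\|G^{-1}e_1\|_2^{-1}$ is the distance from the first row to the span of the others, so it has the law of $|N(0,1)|$.

In case (a), put $q=1$. In case (b), put $q=\lfloor s/m\rfloor$, which is at least $s/(2m)$ when $c$ is small. Choose $m$ disjoint blocks of $q$ coordinates, and let $\Pi:\mathbb R^d\to\mathbb R^m$ sum each block. Let the first $m$ rows of the design matrix be

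$$\frac{\sqrt{nv}}{8\sqrt m}\,G\Pi .$$

In case (b), add the $d$ rows $\sqrt{n\kappa}\,(I-\Pi^\top\Pi/q)$. All other rows are zero. Set

$$\theta^*=\frac tq\,\Pi^\top G^{-1}e_1,\qquad t=\frac\rho{8\sqrt m}.$$

On $\mathcal G$, we have $\|\theta^*\|_1\le8t\sqrt m=\rho$. The diagonal entries of the Gram matrix are at most $v/4$ in case (a), and at most $v/4+\kappa\le v$ in case (b).

In case (b), $\theta^*$ is $s$-sparse. Write $h_\parallel=\Pi^\top\Pi h/q$ for the orthogonal projection of $h$ onto the range of $\Pi^\top$. On $\mathcal G$,

$$\|h\|_n^2\ge\frac{vq}{(64m)^2}\|h_\parallel\|_2^2+\kappa\|h-h_\parallel\|_2^2\ge\kappa\|h\|_2^2,$$

because $m^3\le sv/(8192\kappa)$ when $c$ is small. So the instance belongs to the required class on $\mathcal G$.

*The error.* The mean response is a fixed multiple of $e_1$, so the responses are independent of $G$. Each product with the design or its transpose can be simulated by one product with $G$ or $G^\top$. Apply Lemma EC.1 with $j=2k$, $x=\Pi\hat\theta/t$ and $\eta=1/8$. With probability at least $1-\frac14-\frac18-\frac1{10}-e^{-2m}\ge\frac12$, the event $\mathcal G$ holds and

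$$\|\hat\theta-\theta^*\|_n^2\ge\frac{vt^2}{64m}\|Gx-e_1\|_2^2\ge\frac{v\rho^2}{(64m)^3}.$$

Averaging over $G$, some fixed matrix in $\mathcal G$ gives expected error at least half this amount. Since $m\le12k$, both assertions follow. ∎
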